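# The Price of Safety in Terminal Cost Policy Iteration: Shortest Rollouts for Nonoscillatory LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terminal cost policy iteration refits the terminal cost of a predictive controller to an $M$-step return. It damps the update to keep the terminal matrix *safe*, meaning a Riccati supersolution. We ask how far the rollout can be shortened by extrapolating instead, with weights of either sign on the returns of lengths $0,\dots,M$. We consider deterministic linear quadratic regulator (LQR) problems with $n\ge2$ states whose optimal closed loop has distinct positive eigenvalues with squares below $1-1/\kappa$, where $\kappa\ge2$. A local convergence factor $e^{-L}\le1/4$ takes rollouts of order $\kappa L$ with nonnegative weights, and of order $\sqrt\kappa\,L$ with Chebyshev weights. We prove that, for weights that are locally safe on this class, the shortest rollout has order
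$$\min\{\kappa L,\ \sqrt{\kappa L(n+L)}\}.$$
If the weights may be tuned to the plant and the current matrix, the worst-case order, with errors measured in modal coordinates, is the smaller of this quantity and $n^2$. For fully actuated reversible plants, bootstrapping from the planner's value makes our weights safe and convergent from every safe initial matrix.

**Index Terms:** Model predictive control (MPC), policy iteration, extrapolation, positivity preservers.

## I. Introduction

Policy iteration (PI) improves a controller by measuring its cost and acting greedily on the measurement. When the measurement is a finite rollout, its length limits what one update can achieve. Baltussen, Lawrence, Katriniok, Mesbah and Heemels [1] apply PI to receding-horizon control (RHC) and MPC. A terminal matrix $P$ defines an $N$-step planner. The planner's closed-loop cost over $M$ steps, bootstrapped with $P$, defines the next terminal matrix.

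Two features of that scheme motivate this paper. First, its local convergence factor is $\rho(A^\star)^{2M}$, where $A^\star$ is the optimal closed loop [1, Thm. 3]. A slow closed loop therefore calls for long rollouts, whatever the value of $N$. Second, its MPC version deploys only Riccati supersolutions, since these certify stability. Candidates that fail this test are damped.

Damping mixes the $0$-step and $M$-step returns with positive weights. The same rollout contains all the intermediate returns, and negative weights can extrapolate beyond its end. Can such an update keep the certificate, and how much can it gain?

The answer depends on the number of states, although neither the plain rate nor the Chebyshev rate does. For the class described in the abstract, the shortest rollouts with local factor $e^{-L}$ have the following orders.

| Weights | Rollout length |
|---|---|
| Nonnegative, including those of [1] | $\kappa L$ |
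| Arbitrary (Chebyshev) | $\sqrt\kappa\,L$ |
| Locally safe (Theorem 2) | $\min\{\kappa L,\sqrt{\kappa L(n+L)}\}$ |

At fixed accuracy, an $M$-step rollout can thus safely do the work of about $M+M^2/n$ steps, and no more.

### A. Related Work

*1) Weighted Returns and Acceleration:* Signed combinations of multistep returns are called affine returns by Daley, Machado and White [2], who show that negative weights can make temporal-difference learning diverge. Goyal and Grand-Clément [3] accelerate value computation for reversible Markov chains and prove a lower bound against acceleration in general. The underlying square-root gain is classical [4]. These results impose no semidefinite constraint on the iterates. Our lower bound comes from that constraint, and it holds on reversible plants.

Our construction imitates repeated implicit steps, which are familiar from $\lambda$-PI [5] and implicit-Euler value iteration [6]. Bootstrapping from the planner's value, used in Section V, follows Efroni et al. [7]. A related obstruction is the order barrier of Dieci and Eirola [8] for Riccati integrators that preserve definiteness.

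*2) Entrywise Positivity Preservers:* Safe weights correspond to polynomials that preserve semidefiniteness when applied entrywise to positive rank-one matrices. Preservers in all dimensions have nonnegative coefficients [9]. In dimension $n$, the first $n$ nonzero coefficients must be positive, a condition going back to Horn and Loewner (see [11, Lemma 1.2]). Belton, Guillot, Khare and Putinar [10] and Khare and Tao [11] showed that later coefficients can be negative, and found sharp thresholds for a negative leading coefficient.

We need to know instead how fast such a polynomial can grow beyond its interval, given its degree and the dimension. To our knowledge this has not been determined. The closest analogue we know is the Markov inequality for multiply monotone polynomials [12].

### B. Contributions

**1. Safe Extrapolation.** We construct explicit weights that approximate $\nu\ge n$ implicit steps and preserve semidefiniteness for closed loops with spectrum in $[0,1)$ (Theorem 1).

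**2. Matching Lower Bounds.** We determine, up to absolute constants, the shortest locally safe rollout for distinct positive closed-loop eigenvalues (Theorem 2). We do the same for weights chosen with full knowledge of the plant and the current matrix (Theorem 3).

**3. Global Guarantees for Reversible Plants.** For fully actuated reversible plants, with the planner's value as bootstrap, the iterates decrease to the optimum from every safe matrix. They meet the MPC update conditions of [1] without damping or waiting (Theorem 4).

### C. Notation

We write $\preceq$ for the Loewner order, $\rho(\cdot)$ for the spectral radius, $\circ$ for the entrywise product and $\mathbf 1$ for the all-ones vector. Polynomials have real coefficients, $C_d$ is the Chebyshev polynomial of degree $d$, and $\theta=z\,d/dz$.

## II. Policy Iteration with Affine Returns

### A. Deterministic LQR Setting

Consider $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^n$ and stage cost $\ell(x,u)=x^\top Qx+u^\top Ru$. Throughout, $Q\succ0$, $R\succ0$, and $(A,B)$ is stabilizable. For a gain $K$, put
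$$A_K=A+BK,\qquad \mathcal L_KX=A_K^\top XA_K,\qquad T_KP=Q+K^\top RK+\mathcal L_KP .$$
For $P\succeq0$, the greedy gain and the Riccati map are
$$G(P)=-(R+B^\top PB)^{-1}B^\top PA,\qquad \mathcal R(P)=T_{G(P)}P .$$
The map $\mathcal R$ is order preserving, satisfies $\mathcal R(P)\preceq T_KP$ for all $K$, and has iterates that converge to its fixed point $P^\star$. We write $K^\star=G(P^\star)$, $A^\star=A_{K^\star}$ and $\mathcal L_\star=\mathcal L_{K^\star}$. The RHC gain is $K_N(P)=G(\mathcal R^{N-1}(P))$.

We call $P$ *safe* if $P\succ0$ and $\mathcal R(P)\preceq P$. If $A_K$ is Schur, let $\bar P_K$ be the fixed point of $T_K$. In that case, iterating $T_K$ shows that
$$T_KP\preceq P\quad\Longrightarrow\quad P\succeq\bar P_K\succeq P^\star\ \text{ and $P$ is safe.}\tag{1}$$
Completing squares gives $T_KP^\star-P^\star=(K-K^\star)^\top(R+B^\top P^\star B)(K-K^\star)$. Hence, for $K=K_N(P^\star+X)$ and $X\to0$,
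$$K-K^\star=O(\|X\|),\quad T_KP^\star-P^\star=O(\|X\|^2),\quad \bar P_K-P^\star=O(\|X\|^2).\tag{2}$$

### B. Affine Returns

A *weight polynomial* is a polynomial $p(z)=\sum_{j=0}^Mc_jz^j$ with $p(1)=1$. It defines the update
$$P^+=\mathcal U_{N,p}(P):=\sum_{j=0}^Mc_jT_K^jP,\qquad K=K_N(P).\tag{3}$$
The number $x^\top(T_K^jP)x$ is the bootstrapped $j$-step return from $x$. Thus (3) uses the same data and the same quadratic fit as [1], whose damped update is the case $p=1-\alpha+\alpha z^M$.

Put $D=P-T_KP$ and $\hat p(z)=(1-p(z))/(1-z)$. From $T_K^jP=P-\sum_{i<j}\mathcal L_K^iD$ we obtain
$$P-P^+=\hat p(\mathcal L_K)D,\qquad P^+-T_KP^+=p(\mathcal L_K)D.\tag{4}$$
If $A_K$ is Schur, we also have
$$P^+-\bar P_K=p(\mathcal L_K)(P-\bar P_K).\tag{5}$$
Combining (2) and (5) gives
$$\mathcal U_{N,p}(P^\star+X)=P^\star+p(\mathcal L_\star)X+O(\|X\|^2).\tag{6}$$
This includes the Riccati map, since $\mathcal R=\mathcal U_{1,z}$.

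The *local factor* of $p$ is $\rho(p(\mathcal L_\star))=\max_{i,j}|p(\lambda_i\lambda_j)|$, where the $\lambda_i$ are the eigenvalues of $A^\star$.

If $\Xi\succ\mathcal L_\star\Xi$, then $P^\star+t\Xi$ is safe for every $t>0$, by (1) with $K=K^\star$. We call $p$ *locally safe* on a problem if, for each such $\Xi$, the matrix $\mathcal U_{N,p}(P^\star+t\Xi)$ is safe for all sufficiently small $t>0$.

For $0<\tau\le1$, let $\mathcal C_n(\tau)$ be the class of problems whose $A^\star$ has $n$ distinct eigenvalues in $(0,\sqrt\tau)$.

> **Problem Statement:** Let $\tau=1-1/\kappa$. What is the least degree $M_{\rm safe}(n,\kappa,\varepsilon)$ of a weight polynomial that is locally safe, with local factor at most $\varepsilon$, on every problem in $\mathcal C_n(\tau)$?

Our test problems are built as follows. Given $F$ with $\|F\|_2<1$ and any sufficiently small $B$, put
$$A=(I+BB^\top)F,\qquad Q=I-F^\top(I+BB^\top)F\succ0,\qquad R=I.\tag{7}$$
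Then $\mathcal R(I)=Q+A^\top(I+BB^\top)^{-1}A=I$, so $P^\star=I$ and $A^\star=F$.

*Remark 1 (Oscillatory loops):* Some restriction on the spectrum is needed for any gain. Let $F$ in (7) be $\sqrt\tau$ times a planar rotation. As the angle varies, the eigenvalues of $\mathcal L_\star$ sweep the circle $|z|=\tau$. The maximum principle for $z^Mp(1/z)$ gives $\max_{|z|=\tau}|p|\ge\tau^M$. On this family no fixed weights, safe or not, improve on $z^M$. □

## III. The Cone of Safe Weights

For a polynomial $f=\sum_j f_jz^j$, define the Hankel matrix
$$H_n[f](z)=\big[\theta^{a+b}f(z)\big]_{a,b=0}^{n-1}.$$
Its quadratic form is $\sum_jf_jz^j\pi(j)^2$, where $\pi$ ranges over the polynomials of degree less than $n$. The next lemma is an instance of the classical Wronskian test for total positivity [13, Ch. 2]. We include the argument.

**Lemma 1 (Positivity test).** *For $0<\tau\le1$, the following are equivalent.*

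*(a) $H_n[f](z)\succeq0$ for all $z\in(0,\tau]$.*

*(b) $[f(\lambda_i\lambda_j)]\succeq0$ for all distinct $\lambda_1,\dots,\lambda_n\in(0,\sqrt\tau)$.*

*(c) $\sum_jf_j(F^j)^\top DF^j\succeq0$ for all $D\succeq0$ and all $F\in\mathbb R^{n\times n}$ with spectrum in $[0,\sqrt\tau]$.*

*Proof.* For $F=\operatorname{diag}(\lambda_i)$, the matrix in (c) is $[f(\lambda_i\lambda_j)]\circ D$. Taking $D=\mathbf 1\mathbf 1^\top$ shows that (c) implies (b). Conversely, (b), the Schur product theorem and a change of basis give (c) when $F$ has distinct eigenvalues in $(0,\sqrt\tau)$. Every other admissible $F$ is a limit of such matrices, by triangularization.

Assume (b), and take $z<\tau$ and $\lambda_l=\sqrt z\,e^{-l\zeta}$ for $0\le l<n$. Congruence by the matrix $[(-1)^l\binom al\zeta^{-a}]_{a,l}$ turns $[f(\lambda_i\lambda_j)]$ into
$$\Big[\sum_jf_jz^j\Big(\frac{1-e^{-j\zeta}}{\zeta}\Big)^{a+b}\Big]_{a,b},\tag{8}$$
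which tends to $H_n[f](z)$ as $\zeta\downarrow0$. With continuity at $z=\tau$, this proves (a).

Assume (a). After adding $\eta(1+z+\dots+z^{n-1})$, and letting $\eta\downarrow0$ at the end, we may suppose that $H_n[f]\succ0$. We use Pólya's theorem [14]: if the Wronskians $W(u_1,\dots,u_i)$, $i\le j$, of smooth functions are positive on an interval, then $\det[u_i(t_l)]>0$ for all $t_1<\dots<t_j$ in that interval.

Put $\varphi(s)=f(e^s)$ and let $s,t<\frac12\log\tau$. The Wronskians of the functions $t\mapsto\varphi^{(a)}(s+t)$ are the leading minors of $H_n[f]$. Hence $\det[\varphi^{(a)}(s+t_l)]_{0\le a<j,\,1\le l\le j}>0$ for $j\le n$ and increasing $t_l$. These determinants are the Wronskians of the functions $s\mapsto\varphi(s+t_l)$. A second application shows that all leading minors of $[\varphi(t_i+t_l)]$ are positive, which gives (b). ∎

Let $\mathcal K_n(\tau)$ be the cone of polynomials with these properties. It contains $1$ and $z$, is closed under sums and products, and shrinks as $n$ or $\tau$ grows.

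**Lemma 2 (Safe weights).** *For any $N\ge1$, a weight polynomial $p$ is locally safe on all of $\mathcal C_n(\tau)$ if and only if $p\in\mathcal K_n(\tau)$. The supremum of its local factor over this class is $\max_{[0,\tau]}|p|$.*

*Proof.* Let $p\in\mathcal K_n(\tau)$, $P=P^\star+t\Xi$ and $K=K_N(P)$. By (2),
$$P-T_KP=t(\Xi-\mathcal L_\star\Xi)+O(t^2)\succ0$$
for small $t>0$. The eigenvalues of $A^\star$ are simple, so those of $A_K$ remain in $(0,\sqrt\tau)$. Now (4), Lemma 1(c) and (1) show that $P^+$ is safe.

Conversely, take (7) with $F=\operatorname{diag}(\lambda_i)$, and let $\Xi-\mathcal L_\star\Xi=\mathbf 1\mathbf 1^\top+\eta I$. Applying (6) twice gives
$$P^+-\mathcal R(P^+)=t\,[p(\lambda_i\lambda_j)]\circ(\mathbf 1\mathbf 1^\top+\eta I)+O(t^2).$$
Letting $t\downarrow0$ and then $\eta\downarrow0$ yields Lemma 1(b). The last assertion holds because $\lambda_1^2$ can be any point of $(0,\tau)$. ∎

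## IV. Receding-Horizon Control

We use two inequalities of Bernstein [15]. Let $f$ have degree at most $M$, with $|f|\le1$ on $[\alpha_1,\alpha_2]$. Inside this interval, $|f'(z)|\le M/\sqrt{(z-\alpha_1)(\alpha_2-z)}$. For complex $z$ within distance $\Delta$ of the interval,
$$|f(z)|\le\exp\!\Big(2M\sqrt{\Delta/(\alpha_2-\alpha_1)}\Big).\tag{9}$$
Indeed, after rescaling to $[-1,1]$, Bernstein's growth bound reads $|f(\cos\vartheta)|\le e^{M|\operatorname{Im}\vartheta|}$, and $\cosh(\operatorname{Im}\vartheta)\le1+2\Delta/(\alpha_2-\alpha_1)$.

### A. Constructing Safe Weights

The function $(1+\beta(1-z))^{-\nu}$ has positive Taylor coefficients, so it describes a safe return of infinite length. We approximate it by a short polynomial. The relative error is made small enough, at every point, for $\nu$ dimensions of positivity to survive.

**Theorem 1 (Safe extrapolation).** *For every integer $\nu\ge1$ and every $\beta>0$, there is a weight polynomial $p$ of degree at most $270\,\nu\sqrt{1+\beta}$ such that $p$ and $\hat p-1$ belong to $\mathcal K_\nu(1)$ and*
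$$0\le p(z)\le2\,(1+\beta(1-z))^{-\nu},\qquad 0\le z\le1.\tag{10}$$

*Proof.* **Definition.** Put
$$\sigma=\frac1{1+\beta},\qquad y=(1-\sigma)z,\qquad g=\frac{\sigma}{1-y}=\frac1{1+\beta(1-z)},\qquad d=\Big\lceil\frac{45}{\sqrt\sigma}\Big\rceil .$$
We use two standard devices of approximation theory, a Fejér polynomial and a binomial tail:
$$w=\frac{1-C_d(2y-1)}{2d^2(1-y)},\qquad h=\sum_{j=0}^{5\nu-1}\binom{6\nu-1}{j}w^j(1-w)^{6\nu-1-j}.$$
The polynomial $w$ has degree $d-1$ and equals $1$ at $y=1$. Hence $(1-y)^\nu$ divides $h$, and $g^ih$ is a polynomial for $i\le\nu$. Set
$$p_0=1-(1-g^\nu)h,\qquad p=zp_0 .$$
At $z=1$ we have $g=1$, so $p$ is a weight polynomial. Its degree is at most $(6\nu-1)(d-1)+1\le270\nu/\sqrt\sigma$. Since $1-g=\beta(1-z)g$,
$$\hat p-1=\beta z\sum_{i=1}^\nu g^ih .$$
For the two memberships, it therefore suffices to show that $p_0,gh,\dots,g^\nu h$ lie in $\mathcal K_\nu(1)$. We work in the variable $y$, in which $\theta=y\,d/dy$.

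**Relative error.** Fix $y_0\in(0,1-\sigma]$ and put $\mu=d^2(1-y_0)\ge d^2\sigma\ge2025$. On the complex disc $|y-y_0|\le d^{-2}$, inequality (9) gives $|C_d(2y-1)|\le e^2$. Also $\mu-1\le d^2|1-y|\le\mu+1$ there. Hence $|w|\le5/\mu$ and $|g^{-1}|\le\mu/2$.

The polynomial $1-h$ consists of the binomial terms with $j\ge5\nu$. In each of them, $1-w$ has exponent below $\nu$. Consequently, on the disc,
$$|1-h|\le2^{7\nu}|w|^{5\nu}\le(4\cdot10^5\mu^{-5})^\nu,\qquad |g^{-\nu}-1|\le\mu^\nu .$$
Now $p_0=g^\nu[1+(g^{-\nu}-1)(1-h)]$. So each of $p_0,gh,\dots,g^\nu h$ has the form
$$f=g^i(1+\psi),\qquad 1\le i\le\nu,\qquad |\psi|\le\eta:=(4\cdot10^5\mu^{-4})^\nu\ \text{ on the disc},\tag{11}$$
with $\psi$ a polynomial. Since $\eta<1$, this proves (10).

**Positivity.** Let $a=\sqrt{y_0}$, $r=1/(3\mu)$ and $\phi(\xi)=(a+\xi)/(1+a\xi)$. For $|\xi|\le r$ we have $|\phi(\xi)-a|\le(1-y_0)r/(1-r)$. Thus, for $|\xi|,|\xi'|\le r$,
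$$|\phi(\xi)\phi(\xi')-y_0|\le3r(1-y_0)=d^{-2}.$$
The identity
$$1-\phi(\xi)\phi(\xi')=\frac{(1-y_0)(1-\xi\xi')}{(1+a\xi)(1+a\xi')}$$
shows that $f(\phi(\xi)\phi(\xi'))$ is a positive constant times $(1+a\xi)^i(1+a\xi')^i\,\Psi(\xi,\xi')$, where
$$\Psi(\xi,\xi')=\frac{1+\psi(\phi(\xi)\phi(\xi'))}{(1-\xi\xi')^i}.$$

For a function of two variables, consider the matrix of its Taylor coefficients at the origin of degree below $\nu$ in each variable. For $f(y_0e^{u+u'})$, this matrix is diagonally congruent to $H_\nu[f](y_0)$. Substituting $u=\log(\phi(\xi)/a)$ and dividing by $(1+a\xi)^i$ are invertible real linear operations on power series truncated at degree $\nu-1$. Applying them in both variables shows that $H_\nu[f](y_0)$ is congruent to the coefficient matrix of $\Psi$.

That matrix is $\operatorname{diag}\big(\binom{i+j-1}{j}\big)_{j<\nu}+E\succeq I+E$, where $E$ comes from the term containing $\psi$. Cauchy's estimate and (11) give $|E_{jl}|\le\eta(1-r^2)^{-\nu}r^{-j-l}$. Therefore
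$$\|E\|_2\le\eta(1-r^2)^{-\nu}\sum_{j<\nu}r^{-2j}\le\eta\,(10\mu^2)^\nu=\Big(\frac{4\cdot10^6}{\mu^2}\Big)^\nu<1 .$$
Hence $H_\nu[f](y_0)\succ0$ for every $y_0\in(0,1-\sigma]$, that is, for every $z\in(0,1]$. ∎

### B. A Growth Bound

From now on, $\kappa\ge2$, $\tau=1-1/\kappa$ and $L=\log(1/\varepsilon)$. A fast weight polynomial must climb from $\varepsilon$ to $1$ between $\tau$ and $1$. Hankel positivity turns a large first derivative into a very large derivative of high order, which a polynomial of low degree cannot have.

**Lemma 3 (Growth bound).** *Let $0<\varepsilon<1$, and let $1\le q\le M$ be integers. Suppose that a weight polynomial $p$ of degree at most $M$ satisfies*
$$H_{q+1}[p](\tau)\succeq0,\qquad p(\tau)\le\varepsilon,\qquad |p|\le e^{6q}\varepsilon\ \text{ on }[\tau/e,\tau].$$
*Then $\kappa L(L+q)\le30000\,M^2$.*

*Proof.* For complex $u$ with $|u|\le r\le1$, we have $|\tau e^u-\tau|\le\tau(e-1)r$. Hence (9) gives
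$$|p(\tau e^u)|\le\varepsilon\,e^{6q+4M\sqrt r}.\tag{12}$$
Write $p(\tau e^u)=\sum_jm_ju^j/j!$, so that $m_j=\theta^jp(\tau)$. Take $r=(q/M)^2$ and $s=2e^5M^2/q$. Cauchy's estimate yields
$$|m_j|\le\varepsilon\,e^{10q}j!\,r^{-j},\qquad\text{and in particular}\quad m_{2q}\le\varepsilon s^{2q}.\tag{13}$$

The principal minors of $H_{q+1}$ give $m_{2j}\ge0$ for $j\le q$, and $m_{2j}^2\le m_{2j-2}m_{2j+2}$ for $0<j<q$. So the sequence $m_{2j}/s^{2j}$, $0\le j\le q$, is convex. Its two end values are at most $\varepsilon$, and hence so are all its values. Using also $m_{2j+1}^2\le m_{2j}m_{2j+2}$, we obtain
$$|m_j|\le\varepsilon s^j,\qquad 0\le j\le2q.\tag{14}$$

Put $\delta=-\log\tau\le\min\{1,2/\kappa\}$, so that $p(\tau e^\delta)=1$.

Suppose first that $s\delta\le q$. Then $x:=e^5\delta/r=s\delta/(2q)\le\frac12$. Using (14) for $j\le2q$ and (13) for $j>2q$,
$$1\le\varepsilon\Big(e^{s\delta}+\sum_{j>2q}x^j\Big)\le\varepsilon\,(e^{s\delta}+s\delta)\le\varepsilon\,e^{2s\delta}.$$
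Thus $L\le2s\delta\le2q$, and $L(L+q)\le6qs\delta=12e^5M^2\delta$.

Suppose instead that $s\delta>q$. Then $q\le18M\sqrt\delta$. Inequality (12) with $r=\delta$ gives $L\le6q+4M\sqrt\delta\le112M\sqrt\delta$. Thus $L(L+q)\le112\cdot130\,M^2\delta$.

In both cases, $\delta\le2/\kappa$ completes the proof. ∎

### C. The Shortest Safe Rollout

Define
$$\Phi:=\min\big\{\kappa L,\ \sqrt{\kappa L(n+L)}\big\}.$$

**Theorem 2 (Price of safety).** *For all $n\ge2$, $\kappa\ge2$, $0<\varepsilon\le\frac14$ and $N\ge1$,*
$$\boxed{\ \Phi/30000\ \le\ M_{\rm safe}(n,\kappa,\varepsilon)\ \le\ 1000\,\Phi .\ }$$
*The upper bound is met by a weight polynomial with $p,\ \hat p-1\in\mathcal K_n(1)$ and $|p|<\varepsilon$ on $[0,\tau]$.*

*Proof.* By Lemma 2, $M_{\rm safe}$ is the least degree $M$ of a weight polynomial in $\mathcal K_n(\tau)$ with $|p|\le\varepsilon$ on $[0,\tau]$. Clearly $M\ge1$. Apply Lemma 3 with $q=\min\{n-1,M\}$. If $q=M$, it gives $M\ge\kappa L/30000$. Otherwise $q\ge n/2$, and it gives $60000M^2\ge\kappa L(n+L)$. The lower bound follows in both cases.

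For the upper bound, if $n+L>\kappa L$, take $p=z^M$ with $M=\lceil\kappa L\rceil\le2\Phi$. Otherwise apply Theorem 1 with
$$\nu=\lceil n+2L\rceil\le2(n+L)\le2\kappa L,\qquad\beta=4\kappa L/\nu .$$
Here $\beta/\kappa\le2$, so $\log(1+\beta/\kappa)\ge\beta/(2\kappa)$. By (10), $0\le p\le2e^{-2L}<\varepsilon$ on $[0,\tau]$. The degree is at most
$$270\sqrt{\nu^2+4\kappa L\nu}\le270\sqrt{12}\,\Phi\le1000\,\Phi.\qquad∎$$

The other two rows of the table in Section I are classical. Nonnegative weights satisfy $p(\tau)\ge\tau^M$. Without any constraint, the best factor is $1/C_M(2/\tau-1)$.

Safety therefore costs only a constant factor when $n\le L$. It costs a factor of order $\sqrt{n/L}$ when $L\le n\le\kappa L$. For larger $n$, extrapolation gains at most a constant factor over the plain return.

*Remark 2 (Short rollouts):* If $M\le n$, the plain return $z^M$ is exactly optimal among safe weights. Fix $j<M$, and let $\pi$ have degree $M-1$ with zeros $\{0,\dots,M-1\}\setminus\{j\}$. Then $c_jz^j\pi(j)^2+c_Mz^M\pi(M)^2\ge0$, and $z\downarrow0$ gives the Horn-type condition $c_j\ge0$. Hence $p(\tau)-\tau^M=\sum_{j<M}c_j(\tau^j-\tau^M)\ge0$. □

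*Remark 3 (Momentum):* The lower bound uses only the expansion (6). Suppose several updates are made, each a fixed affine combination of earlier matrices and their returns. The composite map satisfies (6) with a weight polynomial whose degree is at most the sum of the rollout lengths. The lower bound thus applies to this sum, even if only the last matrix has to be safe. □

### D. Weights Tuned to the Plant

The safeguard in [1] is a line search, so its weights depend on the plant and on $P$. We now allow arbitrary dependence of this kind.

Call a problem *modal* if $A^\star$ is diagonal with distinct entries in $(0,\sqrt\tau]$. Every problem in $\mathcal C_n(\tau)$ is modal in suitable coordinates. Say that $p$ *succeeds at $P$* if $P^+=\mathcal U_{N,p}(P)$ is safe and
$$\|P^+-P^\star\|_F\le\varepsilon\|P-P^\star\|_F .$$

**Theorem 3 (Tuned weights).** *Let $n\ge2$, $\kappa\ge2$, $0<\varepsilon\le\frac14$ and $N\ge1$.*

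*(i) For every modal problem, every $\Xi\succ\mathcal L_\star\Xi$ and all sufficiently small $t>0$, some weight polynomial of degree at most $\min\{n(n+1)/2,\,1000\Phi\}$ succeeds at $P^\star+t\Xi$.*

*(ii) Let $1\le M<\min\{n^2,\Phi\}/60000$. There are a modal problem and $\Xi\succ\mathcal L_\star\Xi$ such that, for all sufficiently small $t>0$, no weight polynomial of degree at most $M$ succeeds at $P^\star+t\Xi$. The plant can be taken diagonal and fully actuated, or controllable with a single input.*

*Proof.* (i) The polynomial of Theorem 2 succeeds, by (6) and by Lemma 2 applied to $\mathcal C_n(1)$. So does the normalized characteristic polynomial of $\mathcal L_K$ on symmetric matrices. By (5) it gives $P^+=\bar P_K$, which is safe and within $O(t^2)$ of $P^\star$.

(ii) We use $O(\sqrt M)$ eigenvalues to control $p$ on an interval through their pairwise products. The remaining eigenvalues enforce the Hankel condition.

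**Step 1: A sampling set.** Let $d=\lceil8\sqrt M\rceil$ and
$$U_0=\big(\{i^4/d^4:0\le i\le d\}\cup\{j^3/d^4:0\le j\le2d\}\big)\cap[0,\tfrac12],\qquad U=U_0\cup(\tfrac12-U_0),$$
with $i,j$ integers. Then $|U|\le6d+2\le56\sqrt M\le n/2$. For any $p$ of degree at most $M$, put $\varphi(v)=p(\tau e^{-v})$ and $\|\varphi\|=\max_{[0,1]}|\varphi|$. We claim that
$$\|\varphi\|\le2\max_{v\in U+U}|\varphi(v)|.\tag{15}$$

For $v\in(0,\frac12]$, put $x=d^4v$, $i=\lfloor x^{1/4}\rfloor$ and $j=\lfloor(x-i^4)^{1/3}\rfloor$. Then $x-i^4\le4x^{3/4}$, so $j\le2d$ and
$$0\le x-i^4-j^3\le3(4x^{3/4})^{2/3}\le8\sqrt x .$$
Thus $v'=(i^4+j^3)/d^4$ lies in $U_0+U_0$, and $0\le\sqrt v-\sqrt{v'}\le8/d^2\le1/(8M)$.

For $z=\tau e^{-v}$ with $0<v<1$, we have $\tau-z\ge zv$ and $z-\tau/e\ge z(1-v)/2$. Bernstein's inequality therefore gives
$$|\varphi'(v)|\le2M\|\varphi\|\big/\sqrt{\min\{v,1-v\}} .$$
Integrating from $v'$ to $v$ gives $|\varphi(v)-\varphi(v')|\le\|\varphi\|/2$. The reflected argument covers $[\frac12,1]$, and (15) follows.

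**Step 2: The spectrum.** Take the *fixed* eigenvalues $\sqrt\tau e^{-u}$ for $u\in U$, and the *moving* eigenvalues $\sqrt\tau e^{-l\zeta}$ for $1\le l\le n-|U|$. They are distinct for small $\zeta>0$. Assign the mass $\omega_i=1$ to $\sqrt\tau$, the mass $1/(2|U|)$ to each other fixed eigenvalue, and $1/(2n)$ to each moving one. Then $\sum_i\omega_i\le2$.

We claim that, for small $\zeta$, no weight polynomial of degree at most $M$ satisfies
$$[p(\lambda_i\lambda_j)]\succeq0,\qquad\omega_i\,p(\lambda_i^2)\le2\varepsilon\quad\text{for all }i.\tag{16}$$
Put $q=\min\{M,\lfloor n/2\rfloor\}\ge\sqrt M$. Under (16), $|p|\le4|U|\varepsilon$ at every product of two fixed eigenvalues. By (15),
$$|p|\le448\sqrt M\,\varepsilon\le e^{6q}\cdot2\varepsilon\qquad\text{on }[\tau/e,\tau].$$
If solutions existed along a sequence $\zeta\downarrow0$, they would thus have a limit point $p$, obeying the same bound. This $p$ has $p(\tau)\le2\varepsilon$ and, by (8), $H_{q+1}[p](\tau)\succeq0$.

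Apply Lemma 3 with $2\varepsilon$ in place of $\varepsilon$. Since $\log(1/(2\varepsilon))\ge L/2$, it gives
$$60000M^2\ge\kappa L(L/2+q).$$
For either value of $q$, this implies $M\ge\Phi/60000$, a contradiction. Fix $\zeta$ as in the claim. Take the problem (7) with $F=\operatorname{diag}(\lambda_i)$ and with $B=bI$ or $B=b\mathbf 1$, where $b>0$ is small.

**Step 3: The initial direction.** Let $a_i=\sqrt{\omega_i(1-\lambda_i^2)}$. For $\eta\ge0$, let $\Xi_\eta$ solve $\Xi_\eta-\mathcal L_\star\Xi_\eta=aa^\top+\eta I$. All entries of $\Xi_\eta$ are positive. By (15), the linear map $p\mapsto p(\mathcal L_\star)\Xi_\eta$ is therefore injective on polynomials of degree at most $M$.

For small $\eta>0$, no weight polynomial of degree at most $M$ satisfies
$$p(\mathcal L_\star)(aa^\top+\eta I)\succeq0,\qquad\|p(\mathcal L_\star)\Xi_\eta\|_F\le\varepsilon\|\Xi_\eta\|_F .\tag{17}$$
Otherwise, injectivity at $\eta=0$ would keep a sequence of solutions bounded as $\eta\downarrow0$. A limit point would satisfy (16), because $\Xi_0$ has diagonal $(\omega_i)$ and $\|\Xi_0\|_F\le\operatorname{tr}\Xi_0\le2$. Fix such an $\eta>0$ and put $\Xi=\Xi_\eta$.

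**Step 4: The nonlinear update.** Suppose that $p_t$ succeeds at $P^\star+t\Xi$ along a sequence $t\downarrow0$. By (2) and (5),
$$(P^+-P^\star)/t=p_t(\mathcal L_K)\big(\Xi+O(t)\big)+O(t),$$
where the $O(t)$ terms do not depend on $p_t$. The left side is bounded, and the linear maps applied to $p_t$ converge to an injective one. Hence $p_t$ has a limit point $p$. Along the corresponding subsequence,
$$\frac{P^+-P^\star}{t}\to p(\mathcal L_\star)\Xi,\qquad\frac{P^+-\mathcal R(P^+)}{t}\to p(\mathcal L_\star)(aa^\top+\eta I).$$
So $p$ satisfies (17), a contradiction. ∎

## V. Model Predictive Control

The identities (4) are exact. Our weights therefore also work far from $P^\star$, provided that the deployed closed loop has spectrum in $[0,1)$ and the bootstrap matrix certifies the deployed gain.

Call the plant *reversible* if $S=BR^{-1}B^\top\succ0$ and $AS$ is symmetric positive semidefinite. This requires full actuation. An example is a sampled diffusion network with $A=A^\top\succeq0$, $B=R=I$ and any $Q\succ0$. The lower bounds above hold already for reversible plants, since (7) with positive diagonal $F$ and $B=bI$ is reversible.

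Following [7], we bootstrap from the planner's value:
$$Y_k=\mathcal R^{N-1}(P_k),\qquad K_k=G(Y_k),\qquad P_{k+1}=\sum_jc_jT_{K_k}^jY_k.\tag{18}$$
For $N=1$ this is the update (3). Under constraints, the returns are taken from windows on which MPC agrees with RHC, as in [1, Sec. V].

**Theorem 4 (Global safety and convergence).** *Let the plant be reversible, let $P_0$ be safe, and let $p$ be a weight polynomial with $p,\ \hat p-1\in\mathcal K_n(1)$. Then every iterate of (18) is safe,*
$$P^\star\preceq P_{k+1}\preceq\mathcal R^N(P_k)\preceq P_k,$$
*and $P_k\to P^\star$. If $p$ is the polynomial of Theorem 2 and $\rho(A^\star)^2\le\tau$, then $\limsup_k\|P_k-P^\star\|^{1/k}\le\varepsilon$.*

*Proof.* Suppose that $P_k$ is safe. By monotonicity $Y_k$ is safe, so
$$D=Y_k-T_{K_k}Y_k=Y_k-\mathcal R^N(P_k)\succeq0 .$$
Since $Q\succ0$, the matrix $A_{K_k}$ is Schur. Moreover,
$$A_{K_k}=(I+SY_k)^{-1}A=(S^{-1}+Y_k)^{-1}\cdot S^{-1}(AS)S^{-1}$$
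is the product of a positive definite and a positive semidefinite matrix. Its spectrum thus lies in $[0,1)$. Now (4), applied to $Y_k$, and Lemma 1 give
$$P_{k+1}-T_{K_k}P_{k+1}=p(\mathcal L_{K_k})D\succeq0,$$
$$\mathcal R^N(P_k)-P_{k+1}=(\hat p-1)(\mathcal L_{K_k})D\succeq0 .$$
By (1), $P_{k+1}$ is safe and dominates $P^\star$. Induction gives $P^\star\preceq P_k\preceq\mathcal R^{Nk}(P_0)$, so $P_k\to P^\star$.

By (6), the derivative of (18) at $P^\star$ is $p(\mathcal L_\star)\mathcal L_\star^{N-1}$. Under the last hypothesis its spectral radius is at most $\varepsilon$, which gives the rate. ∎

*Remark 4 (Constraints):* Let the constraint sets $\mathbb X$ and $\mathbb U$ contain the origin in their interiors. Choose $\gamma>0$ such that $\ell(x,u)\le\gamma$ implies $(x,u)\in\mathbb X\times\mathbb U$, and put $\mathbb X_{f,k}=\{x:x^\top P_kx\le\gamma\}$. For $u=G(P_k)x$ and $x^+=Ax+Bu$, Theorem 4 gives
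$$\ell(x,u)+(x^+)^\top P_{k+1}x^+\le\ell(x,u)+(x^+)^\top P_kx^+\le x^\top P_kx .$$
So the terminal law is admissible on $\mathbb X_{f,k}$ and maps it into $\mathbb X_{f,k}\cap\mathbb X_{f,k+1}$. It also decreases the terminal cost by the stage cost, both between and across updates. These are the hypotheses of [1, Thm. 5]. By that theorem, an initially feasible MPC problem stays feasible and its optimal value falls by at least the stage cost at each step. No damping or waiting is needed. □

## VI. Numerical Example

The role of the dimension is visible already for $M=3$ and $\tau=0.9$. Consider
$$p(z)=(1+2z-12z^2+35z^3)/26,$$
which is positive and increasing on $[0,1]$. Direct expansion gives
$$26^2\det H_2[p](z)=z\big[(2-48z+291z^2)+(280z^3-420z^4)\big].$$
The quadratic has negative discriminant, and the second term is nonnegative for $z\le2/3$. For $2/3\le z\le1$, the bracket is at least $2-48z+151z^2>0$. Hence $p\in\mathcal K_2(1)$.

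| Weights | Worst local factor | Locally safe on $\mathcal C_n(0.9)$ |
|---|---|---|
| Plain return $z^3$ | $0.729$ | for every $n$ |
| $p$ above | $0.715$ | exactly for $n\le2$ |
| Chebyshev | $0.275$ | for no $n$ |

The Chebyshev weights fail because their polynomial changes sign on $[0,0.9]$. By Remark 2, with three or more states no safe cubic improves on $0.729$.

## VII. Conclusions

Terminal cost PI can extrapolate and still keep its Riccati certificate. For distinct positive closed-loop eigenvalues, the shortest locally safe rollout has order $\min\{\kappa L,\sqrt{\kappa L(n+L)}\}$. Tuning the weights changes the worst-case order only once the rollout is long enough, of order $n^2$, for exact policy evaluation. On reversible plants, with the planner's value as bootstrap, the constructed weights are globally safe and convergent.

The constants are far from optimal, and the returns are assumed exact, whereas signed weights amplify noise. The lower bounds concern affine returns and the supersolution certificate. They do not restrict methods that solve a Lyapunov equation or add a model-based margin to the terminal matrix. Noisy returns and mildly oscillatory closed loops are not covered here.

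## References

[1] T. M. J. T. Baltussen, N. P. Lawrence, A. Katriniok, A. Mesbah, and W. P. M. H. Heemels, "Policy iteration over terminal cost functions: From LQR to MPC," arXiv preprint, Nov. 2026.

[2] B. Daley, M. C. Machado, and M. White, "Demystifying the recency heuristic in temporal-difference learning," arXiv:2406.12284, 2024.

[3] V. Goyal and J. Grand-Clément, "A first-order approach to accelerated value iteration," *Oper. Res.*, vol. 71, 2023.

[4] S. Sachdeva and N. Vishnoi, "Approximation theory and the design of fast algorithms," arXiv:1309.4882, 2013.

[5] D. P. Bertsekas, "Lambda-policy iteration: A review and a new implementation," arXiv:1507.01029.

[6] "Implicit-Euler value iteration: Long-horizon planning via stable integration of the Bellman residual flow," arXiv:2612.12052, 2026.

[7] Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor, "How to combine tree-search methods in reinforcement learning," in *Proc. AAAI*, 2019.

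[8] L. Dieci and T. Eirola, "Positive definiteness in the numerical solution of Riccati differential equations," *Numer. Math.*, vol. 67, 1994.

[9] I. J. Schoenberg, "Positive definite functions on spheres," *Duke Math. J.*, vol. 9, 1942.

[10] A. Belton, D. Guillot, A. Khare, and M. Putinar, "Matrix positivity preservers in fixed dimension. I," *Adv. Math.*, vol. 298, 2016.

[11] A. Khare and T. Tao, "On the sign patterns of entrywise positivity preservers in fixed dimension," arXiv:1708.05197, 2017.

[12] A. Kroó and J. Szabados, "On the exact Markov inequality for $k$-monotone polynomials in uniform and $L_1$-norms," *Acta Math. Hungar.*, vol. 125, 2009.

[13] S. Karlin, *Total Positivity*, vol. I. Stanford Univ. Press, 1968.

[14] G. Pólya, "On the mean-value theorem corresponding to a given linear homogeneous differential equation," *Trans. Amer. Math. Soc.*, vol. 24, 1922.

[15] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
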